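# The Price of Aggregate Uncertainty in Network Formation Games with Private Fixed Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, I determine how far the root-$n$ inference of Wu (2024) extends when the $n$ agents do not know the distribution of the private fixed effects. I keep Wu's dense logit model with finitely many observed types, and let a hidden common state change the density of the effects by a factor within $1\pm\kappa$. Confidence sets must be valid under every such common prior, and I evaluate their width when the effects are in fact independent. For $\kappa$ below a small constant, under rank and nondegeneracy conditions, I obtain matching upper and lower bounds for every coefficient. The optimal width for the popularity coefficient has order $n^{-1/2}+\kappa^{1/2}n^{-3/8}+\kappa|\beta_2|^{1/2}$, where $\beta_2$ is the reciprocity coefficient. For fixed $\kappa>0$, valid sets therefore cannot shrink when reciprocity is present. When it is absent, they shrink at the exact rate $n^{-3/8}$, although only one draw of the common state underlies the data.

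## 1 Introduction

Network formation games are often estimated from a single network. Two-step methods do this by replacing agents' beliefs with observed link frequencies. The replacement presumes that agents forecast those frequencies correctly, up to sampling noise. Yet a new user of a platform may know her own sociability and still be unsure how sociable the other users are as a group.

Such uncertainty has two consequences. First, agents share a forecast error that does not average out. Second, an agent's own traits become informative about the population, so agents disagree. Their disagreement can be measured, because each agent makes $n-1$ linking decisions. I ask how much the second consequence reveals about the first.

The paper builds on Wu (2024), who combines the game of Leung (2015) with fixed effects as in Graham (2017). Agent $i$ links to $j$ according to
$$
G_{ij}=\mathbf 1\Big\{A_i+W_{ij}'\beta_1+\mathbb E_i\Big[\beta_2G_{ji}+\frac{\beta_3}{n-2}\sum_{k\ne i,j}G_{jk}\Big]+\varepsilon_{ij}\ge0\Big\}.\tag{1}
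$$
I call $\beta_1,\beta_2,\beta_3$ the homophily, reciprocity and popularity coefficients. Wu assumes that the private effects $A_i$ are independent, with a distribution the agents know, and obtains the rate $n^{-1/2}$. Leung (2015) and Ridder and Sheng (2020) also take private information to be independent across agents.

I allow the density of $A_i$ to depend on a hidden state, up to a factor $1\pm\kappa$. Treating the forecast error as a bounded misspecification, in the manner of Armstrong and Kolesár (2021), gives intervals of width $n^{-1/2}+\kappa$. I show that the optimal widths are
$$
\begin{aligned}
r_n^{\rm pair}&=n^{-1}+\kappa n^{-3/4}+|\beta_2|(n^{-1/2}+\kappa)&&\text{for }\beta_1,\beta_2,\\
r_n^{\rm pop}&=n^{-1/2}+\kappa^{1/2}n^{-3/8}+\kappa|\beta_2|^{1/2}&&\text{for }\beta_3.
\end{aligned}\tag{2}
$$
Width is evaluated at models with independent effects, so (2) is the cost of not assuming independence when it happens to hold. The upper bound requires a rank condition and $\kappa$ below a constant. The lower bound requires an interior parameter, $\beta_2+\beta_3$ away from zero, and enough variation in $A_i$. It holds at each such model, not only at a least favorable one.

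A second literature studies common shocks in one cross-section (Andrews, 2005). Kojevnikov and Song (2023) prove that a mean cannot be consistently discriminated within one cluster of unknown dependence. Here equilibrium behavior supplies information that their setting lacks. Song (2014) allows heterogeneous beliefs in a large game but keeps types independent given public signals. Gao, Li and Xu (2026) and Gao and Li (2026) give identifying restrictions and confidence sets when links depend on realized network statistics. I know of no earlier result on optimal inference under the dependence studied here.

Several ingredients come from earlier work. My covariance identity is an iterated-expectations restriction of the kind used by Bergemann and Morris (2013) and Miyashita (2024), whose observer knows the distribution of play across states. Prelec, Seung and McCoy (2017) and Chen, Mueller-Frank and Pai (2021) study what reported beliefs reveal within one state. The link between confidence sets and the detection of dispersion goes back to Li (1989) and Baraud (2004), and Lemma 4 uses Ingster's mixture method (Ingster and Suslina, 2003). The contributions here are a bound on aggregate uncertainty computed from one network, and exact equilibria showing that the resulting widths are optimal.

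Section 2 sets up the game and Section 3 constructs the confidence set. Section 4 states the bounds, Section 5 verifies their assumptions in an example, and Section 6 concludes.

## 2 The Model

Agent $i$ has a public type $X_i\in\{1,\dots,T\}$. I condition on the types, write $n_s$ for the number of agents of type $s$, and write $W_{st}$ for the known regressor of a pair with types $(s,t)$. Agent $i$ observes $A_i$ and $(\varepsilon_{ij})_j$, and all agents choose their directed links simultaneously. Her payoff is $\sum_{j\ne i}G_{ij}(u_{ij}+\varepsilon_{ij})$, where
$$
u_{ij}=A_i+W_{X_iX_j}'\gamma_1+\gamma_2G_{ji}+\frac{\gamma_3}{n-1}\sum_{k\ne j}G_{jk},
$$
$$
\gamma_1=\beta_1,\qquad \gamma_2=\beta_2-\frac{\beta_3}{n-2},\qquad \gamma_3=\frac{n-1}{n-2}\beta_3 .\tag{3}
$$
This is an exact reparametrization of Wu's payoff, and best responses are given by (1). The researcher observes $X$ and $G$.

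**Assumption 1.** (a) $T$ is fixed, and $n_s\ge\lambda n$ for all $s$ and some $\lambda>0$. (b) $\|W_{st}\|$, $\|\beta\|$ and $|A_i|$ are at most a known constant $B$. (c) The $\varepsilon_{ij}$ are i.i.d. standard logistic, independent of the effects and of the state below.

**Assumption 2 (Aggregate Uncertainty).** A state $\omega$, which nobody observes, is drawn from a prior known to the agents but not to the researcher. Given $\omega$, the effects are independent with $A_i\sim F^\omega_{X_i}$. With $\bar F_s=\mathbb E F_s^\omega$, there are jointly measurable densities $L_s^\omega=dF_s^\omega/d\bar F_s$ satisfying
$$
|L_s^\omega(a)-1|\le\kappa,\qquad\text{where }0\le\kappa\le\tfrac12 .
$$

Wu's model is the case $\kappa=0$. A simple example with $\kappa>0$ has $\bar F_s$ uniform on $[-1,1]$ and $L^\omega_s(a)=1+\omega_sa$, with $\omega_s=\pm\kappa$ equally likely. The bound $\kappa$ may depend on $n$.

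Let $\Lambda$ be the logistic distribution function. In a symmetric profile, an agent of type $s$ with effect $a$ links to each agent of type $t$ with probability $\Lambda(U_{st}(a))$. Put $\pi_{st}=(n_t-\mathbf 1\{s=t\})/(n-1)$ and define the state-dependent quantities
$$
Q_{st}=\int\Lambda(U_{st})\,dF_s^\omega,\qquad D_s=\sum_t\pi_{st}Q_{st},\qquad Z_{st}=(W_{st}',Q_{ts},D_t)'.
$$
By Bayes' rule, this agent's forecast of a function $Y$ of the state is $\mathbb E_s[Y\mid a]=\mathbb E[YL_s^\omega(a)]$. The profile is a Bayesian Nash equilibrium if, for all $s,t$ and $\bar F_s$-almost every $a$,
$$
U_{st}(a)=a+\mathbb E_s[Z_{st}\mid a]'\gamma.\tag{4}
$$

A *structure* $P$ consists of a parameter, a prior and a symmetric equilibrium. Let $\mathcal P_n(\kappa)$ contain all structures satisfying Assumptions 1 and 2. No uniqueness of equilibrium is required. A confidence set $\mathcal C$ is *honest* if
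$$
P(\beta\in\mathcal C)\ge1-\alpha\qquad\text{for every }P\in\mathcal P_n(\kappa),
$$
where the probability includes the draw of the state. Its *width* in a coordinate is the diameter of its projection on that coordinate.

Throughout, the positive constants $c,C,K,\kappa_0,n_0$ depend only on $T$, $\dim W$, $B$, $\lambda$ and $\alpha$, and $n\ge n_0$. The values of $c$ and $C$ may change between uses.

## 3 Estimation

For $s\ne t$, define
$$
v_{st}(a)=U_{ss}(a)-U_{st}(a),\qquad d_s(a)=\sum_u\pi_{su}\Lambda(U_{su}(a)),\qquad Y_{st}=(Z_{ss}-Z_{st})'\gamma .
$$
The log-odds contrast $v_{st}$ removes the direct contribution of the fixed effect and leaves a forecast: $v_{st}(a)=\mathbb E_s[Y_{st}\mid a]$. The function $d_s$ is the agent's expected out-degree divided by $n-1$. Write
$$
z_{st}=\mathbb E[Z_{ss}-Z_{st}],\qquad y_{st}=z_{st}'\gamma=\int v_{st}\,d\bar F_s,\qquad \Gamma_{st}=\operatorname{Cov}_{\bar F_s}(d_s,v_{st}).
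$$

**Lemma 1.** *For every $P\in\mathcal P_n(\kappa)$ we have $|Q_{su}-\mathbb EQ_{su}|\le\kappa$ for all $s,u$, and $|v_{st}-y_{st}|\le C\kappa^2$. Moreover,*
$$
\big|\Gamma_{st}+\Gamma_{ts}-\gamma_3\operatorname{Var}(D_s-D_t)\big|\le4|\gamma_2|\kappa^2,\tag{5}
$$
$$
\operatorname{Var}(Y_{st})\le C\big(|\Gamma_{st}+\Gamma_{ts}|+|\gamma_2|\kappa^2\big).\tag{6}
$$

*Proof.* Given in Appendix A.2.

Inequality (6) bounds a variance across states by a covariance across agents. If the relative activity of two types is uncertain, active agents must on average expect their own type to be the more active one.

**First step.** Let $\hat q_{st}$ be Wu's estimator, the frequency of links from type $s$ to type $t$. Form $\hat D_s$ and $\hat Z_{st}$ from $\hat q$, and put $\hat z_{st}=\hat Z_{ss}-\hat Z_{st}$.

All link probabilities lie in $[\underline p,1-\underline p]$, where $\underline p=\Lambda(-B^2-3B)$. Let $\psi$ truncate its argument to $[\underline p/2,1-\underline p/2]$ and then apply $\Lambda^{-1}$. For each agent $i$ and type $t$, fix two disjoint sets of $\lfloor(\min_un_u-1)/2\rfloor$ other agents of type $t$. Let $\hat p^{(1)}_{it},\hat p^{(2)}_{it}$ be her link frequencies to these sets. For $X_i=s$, define
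$$
\hat v^{(h)}_{it}=\psi(\hat p^{(h)}_{is})-\psi(\hat p^{(h)}_{it}),\qquad \hat d_i=\frac1{n-1}\sum_{j\ne i}G_{ij}.
$$
Fix $k_s=\lfloor n_s/2\rfloor$ disjoint pairs of agents of type $s$, and let $\nabla_l$ denote the difference within pair $l$. Set
$$
\hat y_{st}=\frac1{n_s}\sum_{i:X_i=s}\hat v^{(1)}_{it},\qquad
\hat\Gamma_{st}=\frac1{2k_s}\sum_l\nabla_l\hat d\;\nabla_l\hat v^{(1)}_t,\qquad
\hat S_{st}=\frac1{k_s}\sum_l\nabla_l\hat v_t^{(1)}\,\nabla_l\hat v_t^{(2)},
$$
$$
\hat\rho=n^{-1}+\kappa n^{-3/4}+\max_{s\ne t}\big(|\hat\Gamma_{st}|+\kappa|\hat S_{st}|^{1/2}\big).
$$
The statistic $\hat\Gamma_{st}$ estimates the covariance in the realized state. The statistic $\hat S_{st}$ measures disagreement, which limits how different the covariance can be in other states.

**Second step.** For a candidate value $g$ of $\gamma$, put $\hat e_{st}(g)=\hat y_{st}-\hat z_{st}'g$, so that $\hat e_{ss}=0$. Retain $g$ if, for all $s,t,u$,
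$$
|\hat e_{st}(g)|\le K\big(\hat\rho+\kappa^2|g_2|\big)^{1/2},\tag{7}
$$
$$
|\hat e_{st}(g)+\hat e_{tu}(g)+\hat e_{us}(g)|\le K\big(\hat\rho+(\kappa+n^{-1/2})|g_2|\big).\tag{8}
$$
The popularity term cancels around the cycle in (8), which permits the smaller tolerance. Let $\hat{\mathcal C}$ be the retained set, expressed in terms of $\beta$ through (3).

## 4 Asymptotic Analysis

Write $z_{stu}=z_{st}+z_{tu}+z_{us}$. For a vector $x=(x_1',x_2,x_3)'$ partitioned like $\gamma$, write $x_{12}=(x_1',x_2)'$.

**Assumption 3 (Rank).** $\max_{s,t,u}|z_{stu}'x|\ge\lambda\|x_{12}\|$ for all $x$, and $\max_{s,t}|\mathbb ED_s-\mathbb ED_t|\ge\lambda$.

The first part says that the homophily and reciprocity regressors have full rank after sender-type and receiver-type effects are removed. The second says that types differ in expected out-degree.

**Theorem 1 (Upper Bound).** *There are $K$ and $\kappa_0>0$ with the following properties.*

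*(a) The set $\hat{\mathcal C}$ is honest over $\mathcal P_n(\kappa)$ for every $\kappa\le1/2$.*

*(b) Let $0\le\kappa'\le\kappa\le\kappa_0$, and let $P\in\mathcal P_n(\kappa')$ satisfy Assumption 3. With probability at least $1-\alpha$, the width of $\hat{\mathcal C}$ is at most $C(r_n^{\rm pair}+\kappa'^2)$ in every coordinate of $(\beta_1,\beta_2)$, and at most $C(r_n^{\rm pop}+\kappa')$ in $\beta_3$.*

*Proof.* Given in Appendix A.2.

The procedure uses the allowance $\kappa$. It does not use the actual level of uncertainty $\kappa'$ or the true value of $\beta_2$.

For the lower bound, consider $P_0\in\mathcal P_n(0)$. It has nonrandom distributions $F_s$ and link frequencies $Q_{st}=q_{st}$, and $U_{st}(a)=a+\theta_{st}$ with $\theta_{st}=Z_{st}'\gamma$.

**Assumption 4 (Nondegeneracy).** Under $P_0$: (a) $\|\beta\|$ and $|A_i|$ are at most $B-\lambda$. (b) $|\beta_2+\beta_3|\ge\lambda$. (c) For each $s$, the Gram matrix of $1,\Lambda(\cdot+\theta_{s1}),\dots,\Lambda(\cdot+\theta_{sT})$ in $L^2(F_s)$ has smallest eigenvalue at least $\lambda$.

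**Theorem 2 (Lower Bound).** *Let $\alpha<1/4$ and $0\le\kappa\le1/2$. Let $\mathcal C$ be any honest set over $\mathcal P_n(\kappa)$, and let $P_0\in\mathcal P_n(0)$ satisfy Assumption 4. For each coordinate of $(\beta_1,\beta_2)$, the width of $\mathcal C$ is at least $c\,r_n^{\rm pair}$ with $P_0$-probability at least $1-4\alpha$. The same holds for $\beta_3$ with $c\,r_n^{\rm pop}$.*

*Proof.* Given in Appendix A.2.

For $\kappa\le\kappa_0$, at structures with independent effects that satisfy Assumptions 3 and 4, the two theorems give the following optimal orders.

| Regime | $\beta_1,\beta_2$ | $\beta_3$ |
|---|---|---|
| $\beta_2$ bounded away from $0$ | $n^{-1/2}+\kappa$ | $n^{-1/2}+\kappa$ |
| $\beta_2=0$, $\kappa\le n^{-1/4}$ | $n^{-1}$ | $n^{-1/2}$ |
| $\beta_2=0$, $\kappa\ge n^{-1/4}$ | $\kappa n^{-3/4}$ | $\kappa^{1/2}n^{-3/8}$ |

Thus Wu's rate for the full vector cannot be improved even at $\kappa=0$. It remains attainable if and only if $\kappa=O(n^{-1/4})$ and $|\beta_2|\kappa^2=O(n^{-1})$.

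The exponent $3/8$ arises as follows. Each of $n$ forecasts is measured with error $n^{-1/2}$, so disagreement of size $n^{-3/4}$ can escape detection. In unrealized states, that disagreement can have correlation of order $\kappa$ with out-degree. By (5), this is enough to support an aggregate shock with variance $\kappa n^{-3/4}$.

The last result shows that closeness in total variation cannot replace the density bound.

**Theorem 3 (Total Variation Is Not Enough).** *Replace the density condition in Assumption 2 by $\mathrm{TV}(F_s^\omega,\bar F_s)\le\kappa$. Let $\alpha<1/4$, let $\mathcal C$ be honest over this larger class, and let $P_0\in\mathcal P_n(0)$ satisfy Assumption 4. Then the width of $\mathcal C$ in $\beta_3$ is at least $c\kappa$ with $P_0$-probability at least $1-4\alpha$, even if $\beta_2=0$.*

*Proof.* Given in Appendix A.2.

## 5 An Example

Assumptions 3 and 4 hold together in an ordinary homophily design. Take three equally frequent types located at $0$, $1$ and $3$, and let $W_{st}$ be the distance between them. Set $\beta_1=-\ln2$, $\beta_3=\epsilon$ and $|\beta_2|\le\epsilon/2$, and let each $F_s$ be uniform on $[-\epsilon,\epsilon]$. A symmetric equilibrium exists by Brouwer's theorem. Every such equilibrium satisfies
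$$
\theta_{st}=-W_{st}\ln 2+O(\epsilon),\qquad q_{st}=(1+2^{W_{st}})^{-1}+O(\epsilon).
$$

Up to $O(\epsilon)$, the first two components of $z_{122}$ and $z_{233}$ are $(-2,1/3)$ and $(-4,3/5)$, which are linearly independent. Also $D_2-D_1=4/135+O(\epsilon+n^{-1})$. Hence Assumption 3 holds for small fixed $\epsilon>0$ and large $n$.

The entries in each row of $\theta$ are separated. As functions of $e^a$, the terms $\Lambda(a+\theta_{st})$ are rational with distinct poles. No nontrivial combination of them and a constant can therefore vanish on an interval. By compactness, the Gram matrices are uniformly positive definite. Assumption 4 follows for suitable $B$ and $\lambda$, uniformly over $|\beta_2|\le\epsilon/2$, so all three rows of the table occur in this design.

## 6 Conclusion

Disagreement within one dense network limits the forecast error that its agents can share. Under the conditions of Section 4 and without reciprocity, root-$n$ inference tolerates aggregate uncertainty of order $n^{-1/4}$, and small fixed uncertainty leads to width $n^{-3/8}$ for the popularity coefficient. With reciprocity bounded away from zero, the order $n^{-1/2}+\kappa$ of a simple bias allowance is already optimal.

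These results concern rates, and the constant $K$ is conservative. The bounds match at structures with independent effects. I do not claim that the additional terms in $\kappa'$ in Theorem 1 are sharp.

## Appendix

### A.1 Lemmas

Lemma 2 is used for the upper bound. The remaining lemmas are used for the lower bounds.

**Lemma 2.** *Let $P\in\mathcal P_n(\kappa')$ with $\kappa'\le\kappa$. In every state, with conditional probability at least $1-\alpha/3$,*
$$
\max_{s\ne t}\big(|\Gamma_{st}|+|\hat y_{st}-y_{st}|\big)\le C\hat\rho,\qquad \hat\rho\le C\big(n^{-1}+\kappa n^{-3/4}+\kappa'^2\big).
$$

*Proof.* Fix $\omega$ and $s\ne t$, and drop the type subscripts. I apply Chebyshev's inequality a bounded number of times, with constants large enough that the total failure probability over all $s,t$ is at most $\alpha/3$.

The function $\psi$ is bounded and Lipschitz. For $p\in[\underline p,1-\underline p]$ and $w\in[0,1]$, it satisfies $|\psi(w)-\psi(p)-\psi'(p)(w-p)|\le C(w-p)^2$. Given the vector $A$ of effects, links are independent. Hence
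$$
\big|\mathbb E[\hat v_i^{(h)}\mid A]-v(A_i)\big|\le C/n,\qquad \mathbb E\big[(\hat v_i^{(h)}-v(A_i))^2\mid A\big]\le C/n.\tag{9}
$$
The same bounds hold for $\hat d_i-d(A_i)$. Also, $\hat v^{(1)}_i$ and $\hat v_i^{(2)}$ are i.i.d. given $A$.

*Step 1. Comparing the realized state with the prior.* Write $\mathbb E_\omega$ for expectation given the state, and let $\nabla$ be the difference between two independent draws $a,a'$ from $F^\omega$. Put
$$
M=\mathbb E_\omega|\nabla v|,\qquad y^\omega=\mathbb E_\omega v,\qquad \Gamma^\omega=\tfrac12\mathbb E_\omega[\nabla d\,\nabla v].
$$
The density $\ell=1/L^\omega$ satisfies $|\ell-1|\le2\kappa$ and $\mathbb E_\omega\ell=1$. We have
$$
y-y^\omega=\mathbb E_\omega[(\ell(a)-1)\nabla v],\qquad \Gamma-\Gamma^\omega=\tfrac12\mathbb E_\omega[(\ell(a)\ell(a')-1)\nabla d\,\nabla v].
$$
Both differences are therefore at most $3\kappa M$ in absolute value.

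*Step 2. Sampling error.* Lemma 1 gives $|\nabla v|\le C\kappa'^2\le C\kappa$, so $\mathbb E_\omega(\nabla v)^2\le C\kappa M$. By (9), the statistics $\hat y$ and $\hat\Gamma$ estimate $y^\omega$ and $\Gamma^\omega$ with bias at most $C/n$. Their summands are independent, so their variances are at most
$$
Cn^{-1}(\kappa M+n^{-1})\le C(\kappa M+n^{-1})^2.
$$
Chebyshev's inequality and Step 1 give
$$
|\hat y-y|+|\hat\Gamma-\Gamma|\le C(\kappa M+n^{-1}).\tag{10}
$$

*Step 3. Bounding $M$ from the data.* Put $m_l=\mathbb E[\nabla_l\hat v^{(1)}\mid A]$ and $S=k^{-1}\sum_lm_l^2$. Given $A$, each summand of $\hat S$ is a product of two independent variables with mean $m_l$ and variance at most $C/n$. Thus $\hat S$ has conditional mean $S$ and conditional variance at most $C(Sn^{-2}+n^{-3})$. Chebyshev's inequality yields
$$
|\hat S-S|\le C\big(\sqrt S/n+n^{-3/2}\big)\le S/2+Cn^{-3/2}.\tag{11}
$$
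The average $k^{-1}\sum_l|\nabla_lv|$ has mean $M$ and variance at most $CM/n$. By Chebyshev's inequality, it is at least $M-C\sqrt{M/n}\ge M/2-C/n$. By (9), it is at most $\sqrt S+C/n$. Together with (11), this gives
$$
M\le C\big(|\hat S|^{1/2}+n^{-3/4}\big).
$$
So $\kappa M\le C\hat\rho$, and (10) proves the first claim.

For the second claim, Lemma 1 and (9) give $M+|\Gamma|\le C\kappa'^2$ and $\sqrt S\le C(\kappa'^2+n^{-1})$. Substitute these bounds into (10) and (11). ∎

For the rest of this subsection, fix $P_0\in\mathcal P_n(0)$ satisfying Assumption 4. Let $F_s^{[\eta]}$ be the law of a draw from $F_s$ rounded down to the grid $\eta\mathbb Z$, with $F_s^{[0]}=F_s$.

**Lemma 3.** *Let $e,\xi\in\mathbb R^T$ and $\eta\ge0$ satisfy $\|e\|+\|\xi\|+\eta\le c$. There is a probability measure $H_s(e,\xi,\eta)=(1+f)F_s^{[\eta]}$ such that*
$$
\int\Lambda(a+\theta_{st}+e_t)\,dH_s=q_{st}+\xi_t\ \text{ for all }t,\qquad \|f\|_\infty+\|f'\|_\infty\le C(\|e\|+\|\xi\|+\eta).
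$$
*When $e=0$ and $\eta=0$, the function $f$ is linear in $\xi$.*

*Proof.* Take $f$ in the span of $1$ and the functions $\Lambda(\cdot+\theta_{st}+e_t)$. The displayed equations and $\int f\,dF_s^{[\eta]}=0$ form a linear system for its coefficients. The matrix of this system is within $C(\|e\|+\eta)$ of the Gram matrix in Assumption 4, so its inverse is bounded. The right side has norm at most $C(\|e\|+\|\xi\|+\eta)$, and equals $(0,\xi)$ when $e=0$ and $\eta=0$. For small $c$, we have $1+f>0$. ∎

I also use the Kullback–Leibler bound $\mathrm{KL}((1+f)F\,\|\,F)\le\|f\|_\infty^2$.

**Lemma 4.** *Let $N_0$ be the law of at most $n$ independent Bernoulli variables with log-odds $|\ell_j|\le C$. Let $N_1$ be the mixture obtained by adding to the log-odds a random vector $w$ with $\mathbb Ew=0$ and $\max_j|w_j|\le\delta$. If $n\delta^2\le c$, then $\mathrm{KL}(N_1\|N_0)\le Cn^2\delta^4$.*

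*Proof.* Put $h_j=(\Lambda(\ell_j+w_j)-\Lambda(\ell_j))/\Lambda'(\ell_j)^{1/2}$. Then $|h_j|\le C\delta$, and Taylor's theorem gives $|\mathbb Eh_j|\le C\delta^2$. For an independent copy $\tilde h$ of $h$, we have $|\langle h,\tilde h\rangle|\le Cn\delta^2\le1$. Therefore
$$
1+\chi^2(N_1\|N_0)=\mathbb E\prod_j(1+h_j\tilde h_j)\le\mathbb Ee^{\langle h,\tilde h\rangle}\le1+\|\mathbb Eh\|^2+\mathbb E\langle h,\tilde h\rangle^2\le1+Cn^2\delta^4 .
$$
Finally, $\mathrm{KL}\le\chi^2$. ∎

Call a vector $x$ *hidden* if some structure in $\mathcal P_n(\kappa)$ with parameter $\gamma^*=\gamma+x$ has a state $\omega_0$ with two properties:

- its prior probability is at least $1/2$;
- the law of $G$ given $\omega_0$ is within $\alpha$ of its law under $P_0$ in total variation.

All vectors $x$ below are small enough that the new parameter satisfies Assumption 1 and $\sigma=\gamma_2^*+\gamma_3^*$ satisfies $|\sigma|\ge\lambda/2$. This uses $\gamma_2+\gamma_3=\beta_2+\beta_3$.

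With $Z_{st}$ evaluated under $P_0$, and for a $T\times T$ matrix $\xi$, define
$$
b_{st}=-Z_{st}'x,\qquad \mathcal R_{st}(\xi)=\gamma_2^*\xi_{ts}+\gamma_3^*\sum_u\pi_{tu}\xi_{tu}.
$$
Then $|b_{st}|\le C\|x\|$ and $|b_{st}-b_{tt}|\le C\|x_{12}\|$. If a profile produces $Q=q+\xi$, the best response under $\gamma^*$ has log-odds
$$
A+\theta_{st}-b_{st}+\mathbb E_s[\mathcal R_{st}(\xi)\mid A].\tag{12}
$$
Direct substitution shows that the equation $\mathcal R(\xi)=R$ is solved by
$$
\xi_{ts}=\Delta_{st}+\frac{R_{tt}-\gamma_3^*\sum_u\pi_{tu}\Delta_{ut}}{\sigma},\qquad \Delta_{st}=\frac{R_{st}-R_{tt}}{\gamma_2^*}.\tag{13}
$$
If $R_{st}=R_{tt}$ for all $s,t$, the formula holds with $\Delta=0$ even when $\gamma_2^*=0$. Note that row $t$ of $\xi$ is a linear function of column $t$ of $R$.

**Lemma 5.** *The vector $x$ is hidden if $\|x\|\le c/n$. It is also hidden if $\|x_{12}\|\le c|\gamma_2|n^{-1/2}$ and $|x_3|\le cn^{-1/2}$.*

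*Proof.* Both constructions have a single state.

In the first case, give type $s$ the distribution $H_s(-b_{s\cdot},0,0)$ and the log-odds $A+\theta_{st}-b_{st}$. Then $Q=q$, so (12) confirms equilibrium. The divergence of the law of $(A,G)$ from its law under $P_0$ is at most $C(n+n^2)\|x\|^2\le Cc^2$.

In the second case, solve $\mathcal R(\xi)=b$ by (13). Either $\gamma_2=0$ and $x_{12}=0$, or $|\gamma_2^*|\ge|\gamma_2|/2>0$. In both situations $\|\xi\|\le Ccn^{-1/2}$. Use the distribution $H_s(0,\xi_{s\cdot},0)$ and the log-odds $A+\theta_{st}$. Then $Q=q+\xi$, and (12) again confirms equilibrium. The divergence is at most $Cn\|\xi\|^2\le Cc^2$.

Pinsker's inequality completes both cases. ∎

The next construction uses reciprocity to produce an aggregate shock that causes no observable disagreement.

**Lemma 6.** *The vector $x$ is hidden if $\|x_{12}\|\le c\kappa|\gamma_2|$ and $|x_3|\le c\kappa|\gamma_2|^{1/2}$.*

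*Proof.* Assume $\kappa\gamma_2\ne0$, since otherwise $x=0$. For small $c$, we have $|\gamma_2^*|\ge|\gamma_2|/2$.

*Step 1. The state.* Let the state consist of i.i.d. variables $J_0$ and $J_{st}$, $1\le s,t\le T$. Each equals $1/p$ with probability $p=1/(2T^2+2)$, and zero otherwise. Put $\tau=c\kappa$ and $\nu_s=b_{ss}^2/\tau^2$. Since $|b_{ss}|\le C\tau|\gamma_2|^{1/2}$, we have $\nu_s\le C|\gamma_2|$. Define
$$
R_{tt}=\tau J_0+b_{tt}J_{tt},\qquad
R_{st}=(1+\nu_s)R_{tt}+\big[b_{st}-b_{tt}-\nu_s(\tau+b_{tt})\big]J_{st}\quad(s\ne t).
$$
Then, for all $s,t$,
$$
\mathbb ER_{st}=\tau+b_{st},\qquad |R_{tt}|\le C\tau,\qquad |R_{st}-R_{tt}|\le C\tau|\gamma_2|.
$$
The solution $\xi$ in (13) therefore satisfies $\|\xi\|\le C\tau$.

For $t\ne s$,
$$
\operatorname{Cov}(R_{st}-R_{ss},R_{ss})=\big[(1+\nu_s)\tau^2-\tau^2-b_{ss}^2\big]\operatorname{Var}(J_0)=0 .
$$
Also, $R_{st}-R_{ss}$ is independent of $J_{us}$ for $u\ne s$. It is thus uncorrelated with every entry in column $s$ of $R$, and hence with $\xi_{s\cdot}$.

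*Step 2. Information.* Give each agent of type $s$ a variable $V$ with conditional law $H_s(0,\xi_{s\cdot},0)=(1+f_s^\omega)F_s$. Her forecast of $Y$ given $V=a$ is
$$
\mathbb E[Y(1+f_s^\omega(a))]\big/\mathbb E[1+f_s^\omega(a)].
$$
Because $f_s^\omega(a)$ is linear in $\xi_{s\cdot}$, Step 1 gives $\mathbb E_s[R_{st}-R_{ss}\mid V]=b_{st}-b_{ss}$.

Use the same formula to define $h_s(a)=\mathbb E_s[R_{ss}\mid V=a]-b_{ss}$ for all real $a$. Lemma 3 gives $|h_s|+|h_s'|\le C\tau$. Let her fixed effect be $A=V-h_s(V)$. For small $c$ this map is strictly increasing, so $A$ and $V$ carry the same information. Moreover $|A|\le B$, and $\|f_s^\omega\|_\infty\le Cc\kappa$ implies Assumption 2.

*Step 3. Equilibrium.* Let agents use the log-odds $V+\theta_{st}$. Then $Q=q+\xi$, and (12) equals
$$
V-h_s(V)+\theta_{st}-b_{st}+\big(h_s(V)+b_{st}\big)=V+\theta_{st}.
$$
The profile is therefore an equilibrium. With probability at least $1/2$, all the $J$ variables vanish. In that state $V\sim F_s$, so $G$ has exactly its law under $P_0$. ∎

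The last construction gives agents weak signals. The signals are almost unrelated to out-degree in one likely state, and the covariance required by (5) is generated in the other states.

**Lemma 7.** *Let $\kappa\ge n^{-1/4}$. The vector $x$ is hidden if $\|x_{12}\|\le c\kappa n^{-3/4}$ and $|x_3|\le c\kappa^{1/2}n^{-3/8}$.*

*Proof.* Let $\epsilon$ be a small constant, on which the constants $C$ below do not depend. Put
$$
c=\epsilon^4,\qquad \tau=\epsilon\kappa,\qquad \zeta=\epsilon\kappa^{-1/2}n^{-3/8},\qquad \eta=n^{-3}.
$$
The condition on $\kappa$ gives $\zeta\le\epsilon\kappa$.

*Step 1. Signals.* Let $J\in\{0,1\}^T$ have independent coordinates with mean $p=1/(4T)$. Suppose a signal $\phi\in\{-1,1\}^T$ has conditional probabilities $2^{-T}\prod_t(1+\zeta J_t\phi_t)$. Bayes' rule gives
$$
\mathbb E[\zeta J_t\mid\phi]=\mu_0+\mu_1\phi_t,\qquad
\mu_0=\frac{p\zeta(1-p\zeta^2)}{1-p^2\zeta^2},\quad \mu_1=\frac{p(1-p)\zeta^2}{1-p^2\zeta^2}.\tag{14}
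$$
Define
$$
\tau_t=\tau+\frac{b_{tt}}{\sigma\mu_0},\qquad \delta_t=\sigma\tau_t\mu_1,\qquad m_{st}=\frac{b_{st}-b_{tt}}{\delta_t}.
$$
Since $|b_{tt}|\le C\epsilon^2\tau\zeta$, we have $\tau/2\le\tau_t\le2\tau$ for small $\epsilon$. Thus $|\delta_t|$ is bounded above and below by constant multiples of $\tau\zeta^2=\epsilon^3n^{-3/4}$. It follows that $|m_{st}|\le C\epsilon\kappa$.

*Step 2. Effects and strategies.* Each agent will draw a pair $(\phi,V)$ with $V\in\eta\mathbb Z$. Fix an injection $\iota:\{-1,1\}^T\to[0,1)$ and let her effect be
$$
A=V+\eta\iota(\phi)-\sigma\tau\mu_0 .
$$
Then $A$ determines $(\phi,V)$, so agents need no information beyond their own effects. Let agents use the log-odds
$$
V+\theta_{st}+e_{st}(\phi),\qquad e_{st}(\phi)=\eta\iota(\phi)+\delta_t(\phi_t-m_{st}).\tag{15}
$$

*Step 3. The prior.* Let $\mathbf 1$ be the vector of ones. Define the following laws of $(\phi,V)$ for type $s$, each written as the probability of $\phi$ times the conditional law of $V$:
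$$
N_s^J=2^{-T}\prod_t(1+\zeta J_t\phi_t)\cdot H_s\big(e_{s\cdot}(\phi),\,\tau_s\phi_s\mathbf 1,\,\eta\big),
$$
$$
\tilde N_s=2^{-T}\prod_t(1+m_{st}\phi_t)\cdot H_s\big(e_{s\cdot}(\phi),\,0,\,\eta\big).
$$
Each value $J\ne0$ is a state, with laws $N_s^J$. Split the event $J=0$ into two states:

- $\omega_0$ has conditional probability $2/3$ and laws $\tilde N_s$;
- $\omega_1$ has conditional probability $1/3$ and laws $3N_s^0-2\tilde N_s$.

Take as reference measure the product of the uniform law of $\phi$ and $F_s^{[\eta]}$. By Lemma 3 and Step 1, all these laws have densities within $1\pm C\epsilon\kappa$. For small $\epsilon$ they are probability measures, and Assumptions 1 and 2 hold. The prior probability of $\omega_0$ is at least $\frac34\cdot\frac23=\frac12$.

*Step 4. Equilibrium.* Under $N_s^J$, Lemma 3 gives
$$
Q_{su}=q_{su}+\tau_s\mathbb E[\phi_s\mid J]=q_{su}+\tau_s\zeta J_s .
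$$
In $\omega_0$ we have $Q=q$, and in $\omega_1$ we have $Q=3q-2q=q$. So $Q_{su}=q_{su}+\tau_s\zeta J_s$ in every state.

Given $J$, one agent's draw has law $N_s^J$, including when $J=0$. Under this law, the conditional distribution of $V$ given $\phi$ does not depend on $J$. Her forecast of $\zeta J_t$ is therefore (14). The best response (12) is
$$
A+\theta_{st}-b_{st}+\sigma\tau_t(\mu_0+\mu_1\phi_t)=A+\sigma\tau\mu_0+\theta_{st}+\delta_t(\phi_t-m_{st}),
$$
which equals (15).

*Step 5. Distance from $P_0$.* Put $\delta=2\max_t|\delta_t|\le C\epsilon^3n^{-3/4}$. Starting from state $\omega_0$, make three changes.

1. Replace the conditional law of each $V$ by $F_s^{[\eta]}$. By Lemma 3, the divergence is at most $Cn(\delta+\eta)^2$, which tends to zero.
2. Replace $V+\eta\iota(\phi)$ by the unrounded draw from $F_s$. Each log-odds moves by at most $\eta$, so coupling bounds the total variation by $n^2\eta=1/n$.
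3. Remove the terms $\delta_t(\phi_t-m_{st})$. They now have mean zero and are independent of the draw from $F_s$. Apply Lemma 4 to each row of $G$, conditionally on that draw. Rows are independent, so the total divergence is at most $Cn^3\delta^4\le C\epsilon^{12}$.

The resulting law is that of $G$ under $P_0$. By Pinsker's inequality, the three total variation distances sum to at most $\alpha$ for small $\epsilon$ and large $n$. ∎

### A.2 Proofs

**Proof of Lemma 1.** The first bound follows from $Q_{su}-\mathbb EQ_{su}=\int\Lambda(U_{su})(L_s^\omega-1)\,d\bar F_s$. It implies $|D_s-\mathbb ED_s|\le\kappa$ and $|Y_{st}-y_{st}|\le C\kappa$. Since $\mathbb EL_s^\omega(a)=1$,
$$
v_{st}(a)-y_{st}=\mathbb E\big[(Y_{st}-y_{st})(L_s^\omega(a)-1)\big],
$$
which gives the second bound.

For an agent of type $s$, condition first on her effect and then on the state:
$$
\mathbb E[d_s(A)v_{st}(A)]=\mathbb E[d_s(A)Y_{st}]=\mathbb E[D_sY_{st}].
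$$
Hence $\Gamma_{st}=\operatorname{Cov}(D_s,Y_{st})$. Up to a constant, $Y_{st}=\gamma_2(Q_{ss}-Q_{ts})+\gamma_3(D_s-D_t)$. Therefore
$$
\Gamma_{st}+\Gamma_{ts}=\gamma_3\operatorname{Var}(D_s-D_t)+\gamma_2\big[\operatorname{Cov}(D_s,Q_{ss}-Q_{ts})+\operatorname{Cov}(D_t,Q_{tt}-Q_{st})\big].
$$
Each covariance in brackets is at most $2\kappa^2$ in absolute value, which proves (5). Finally, $\operatorname{Var}(Y_{st})\le2\gamma_3^2\operatorname{Var}(D_s-D_t)+8\gamma_2^2\kappa^2$. Since $\gamma$ is bounded, (6) follows from (5). ∎

In the next two proofs I use $\gamma_2$ in place of $\beta_2$ in (2). This changes the rates by at most constant factors, because $|\gamma_2-\beta_2|\le C/n$.

**Proof of Theorem 1.**

*Step 1. Coverage.* Given the state, $\hat q_{st}$ averages $n_s$ independent bounded variables with mean $Q_{st}$. By Chebyshev's inequality and Lemma 2, there is an event of probability at least $1-\alpha$ on which the conclusions of Lemma 2 hold and, for all $s,t$,
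$$
|\hat q_{st}-Q_{st}|\le Cn^{-1/2},\qquad |Y_{st}-y_{st}|\le C\operatorname{Var}(Y_{st})^{1/2}.
$$
For part (a), take $\kappa'=\kappa$ in Lemma 2. Work on this event, and note that $n^{-1}\le\hat\rho\le C$.

Decompose
$$
\hat e_{st}(\gamma)=(\hat y_{st}-y_{st})+(y_{st}-Y_{st})+(Y_{st}-\hat z_{st}'\gamma).
$$
By Lemma 2 and (6), the three terms are bounded by $C\hat\rho$, $C(\hat\rho+\kappa^2|\gamma_2|)^{1/2}$ and $Cn^{-1/2}$. Thus $\gamma$ satisfies (7) for large $K$.

Define $\hat z_{stu}$ in the same way as $z_{stu}$. These two vectors have the same homophily components, and both have popularity component zero. By Lemma 1, for every $x$,
$$
|(\hat z_{stu}-z_{stu})'x|\le C(\kappa+n^{-1/2})|x_2|.\tag{16}
$$
Taking $x=\gamma$ and using $|\hat y_{st}-z_{st}'\gamma|\le C\hat\rho$ proves (8) for large $K$. This establishes (a).

*Step 2. Width.* Let $\gamma+x$ be another retained value. Apply (8) at both values, then (16) and Assumption 3:
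$$
\lambda\|x_{12}\|\le C\hat\rho+C(\kappa+n^{-1/2})(|\gamma_2|+|x_2|).
$$
For small $\kappa_0$ and large $n$, the term in $|x_2|$ can be absorbed on the left. Hence
$$
\|x_{12}\|\le C\big(\hat\rho+(\kappa+n^{-1/2})|\gamma_2|\big)\le C\big(\hat\rho+\kappa^2|\gamma_2|\big)^{1/2}.\tag{17}
$$
In particular, $|\gamma_2+x_2|\le C(\hat\rho+|\gamma_2|)$. Applying (7) at both values gives $|\hat z_{st}'x|\le C(\hat\rho+\kappa^2|\gamma_2|)^{1/2}$. By Assumption 3 and Lemma 1, some pair has $|\hat D_s-\hat D_t|\ge\lambda/2$. For that pair, (17) yields
$$
|x_3|\le C\big(\hat\rho+\kappa^2|\gamma_2|\big)^{1/2}.
$$
Insert the upper bound on $\hat\rho$ from Lemma 2 here and in the first inequality of (17). Returning to $\beta$ adds at most $|x_3|/(n-1)\le C/n$ to the reciprocity coordinate. This proves (b). ∎

**Proof of Theorem 2.** Let $x$ be hidden, and let $\beta^*$ correspond to $\gamma+x$. Under the associated structure, $\mathcal C$ misses $\beta^*$ with probability at most $\alpha$. It therefore misses $\beta^*$ with probability at most $2\alpha$ given $\omega_0$, and at most $3\alpha$ under $P_0$. Honesty at $P_0$ then gives
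$$
P_0(\beta\in\mathcal C\text{ and }\beta^*\in\mathcal C)\ge1-4\alpha.\tag{18}
$$

For a coordinate of $(\beta_1,\beta_2)$, take $x$ along that coordinate, with length a small multiple of the largest of
$$
n^{-1},\qquad|\gamma_2|n^{-1/2},\qquad\kappa|\gamma_2|,\qquad\kappa n^{-3/4}.
$$
Lemma 5 covers the first two cases and Lemma 6 the third. If the fourth is largest, then $\kappa\ge n^{-1/4}$ and Lemma 7 applies. Since $x_3=0$, we have $\beta^*-\beta=x$.

For $\beta_3$, take $x_{12}=0$ and let $x_3$ be a small multiple of the largest of $n^{-1/2}$, $\kappa|\gamma_2|^{1/2}$ and $\kappa^{1/2}n^{-3/8}$. Lemmas 5, 6 and 7 apply respectively, and $|\beta_3^*-\beta_3|\ge|x_3|/2$. In each case, (18) gives the stated width. ∎

**Proof of Theorem 3.** Assume $\kappa>0$. Take $x_{12}=0$ and $x_3=c\kappa$, so that $b_{st}=b_{tt}$. Put
$$
\eta=n^{-3},\qquad \mu=\frac{1-\kappa}{2-\kappa},\qquad w_t=\frac{b_{tt}}{\sigma\mu\kappa},\qquad e_t=\frac\eta2+\sigma(1-\mu)\kappa w_t .
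$$
Since $\mu\ge1/3$, we have $|w_t|\le Cc$, so Lemma 3 applies for small $c$. There are two kinds of agents of type $s$:

- An ordinary agent has $V\sim H_s(0,0,\eta)$, effect $A=V$, and log-odds $V+\theta_{st}$.
- A marked agent has $V\sim H_s(e,w_s\mathbf 1,\eta)$, effect $A=V+\eta/2$, and log-odds $V+\theta_{st}+e_t$.

An agent's effect reveals her kind. There are two equally likely states. In $\omega_0$ everyone is ordinary. In $\omega_1$ each agent is independently marked with probability $\kappa$. Thus $\mathrm{TV}(F_s^\omega,\bar F_s)=\kappa/2$.

We have $Q_{tu}=q_{tu}$ in $\omega_0$ and $Q_{tu}=q_{tu}+\kappa w_t$ in $\omega_1$. Ordinary agents assign probability $\mu$ to $\omega_1$, and marked agents assign it probability one. Substitution in (12) returns the stated log-odds, so the profile is an equilibrium.

In $\omega_0$, the law of $G$ differs from its law under $P_0$ only through rounding and a density change of order $\eta$. The total variation distance is at most $Cn^2\eta\le\alpha$. The argument for (18) now applies. ∎
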